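# Removing the Spurious Local Minima of Moment-Based Registration for Generic Point Clouds Via Center Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Method of Moments Registration aligns two point clouds by matching their averages of Gaussian kernels. It needs no correspondences, but its loss is nonconvex and is minimized from an initial guess. We ask whether the spurious local minima can be removed by moving the kernel centers alone. We prove that they can, for isotropic kernels of any fixed width and any compactly supported target satisfying one explicit nondegeneracy condition. At each width, the condition holds for almost every cloud of at least six points. On any sufficiently large bounded range of translations, finitely many centers make the true pose the only local minimizer of the unweighted loss, and every other critical point a strict saddle. With nonnegative weights, fourteen centers and an explicit continuous family do the same on all of $SE(3)$. For the finite design, the local minimizer remains unique under small noise and, with probability tending to one, under independent sampling. The centers depend on the target, full overlap is assumed, and we give no bound on the number of equally weighted centers. In contrast, using the points of a generic cloud of $n\ge10$ points as centers leaves at least three spurious minima for wide kernels and at least $n(n-1)/2$ for narrow ones.

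## 1. Introduction

Rigid registration recovers the motion between two scans of a scene. When the scans are sparse, as with 4D millimeter wave radar, correspondences are unreliable. Li, Zhang, Wang, Yang and Chen [1] therefore proposed Generalized Method of Moments Registration (GMMR), following Hansen [2]. It averages Gaussian kernels over each cloud and minimizes the squared differences of these averages. The kernels are centered at the points of a cloud or at its $k$-means centers. Since the loss is nonconvex, the method relies on a starting pose from Doppler measurements or from the previous frame.

This dependence is shared by the Iterative Closest Point algorithm [3], kernel correlation [4], Gaussian mixture matching [5] and recent kernel methods [6, 7]. The usual remedy is to begin with wide kernels. However, a wide kernel mostly sees the mean and the covariance, which cannot distinguish half-turns about the principal axes.

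Global guarantees have instead come from changing the algorithm, for example to branch and bound [8, 9] or, in the plane, to a search over assignments [10]. Known correspondences reduce the task to Wahba's problem [11]. Polynomial moments yield vectors that rotate with the cloud and can replace correspondences [12]. Extracting such vectors from Gaussian moments requires signed combinations of different kernels, whereas GMMR squares each kernel's residual separately. Benign landscapes are also known for the maximum mean discrepancy in certain Gaussian models [13], and have been studied for freely moving weighted particles [14]. Neither setting is that of a rigidly moving cloud.

The closest idea comes from robotic manipulation. Böhringer, Donald, Kavraki and Lamiraux [15, 16] orient planar parts with a radial force field, which fixes a pivot, and a weak second field, which selects the angle. We borrow this separation of scales. Their fields can be prescribed directly. Our loss lives on $SE(3)$, must vanish at the true pose, and can be changed only by adding squared residuals.

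GMMR has a freedom that the kernel losses of [4–7] do not exploit: its centers can be put anywhere. We ask whether this freedom is enough to remove every wrong local minimum. We have found no earlier theorem of this kind for a Gaussian kernel registration loss. Our results, for isotropic kernels and fully overlapping scenes, are as follows.

- **A placement without spurious minima.** At any width, and under condition (A) below, finitely many target-dependent centers make the true pose the only local minimizer on a prescribed, sufficiently large bounded domain. A weighted continuous version works on the whole group (Theorem 1).
- **Stability under noise and sampling.** With the same centers, the empirical loss has exactly one local minimizer when both clouds are close enough to the model. Under independent sampling this minimizer is root-$n$ consistent (Theorem 2).
- **Failure of the standard placement.** For generic clouds of at least ten points, centers at the target points produce spurious minima for both wide and narrow kernels (Proposition 1).

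## 2. Problem formulation

Let $\mu$ be the target distribution, a probability measure on $\mathbb R^3$ with compact support $\mathbb K$. It may be a finite cloud, a surface measure or a solid. Write $T(x;\theta)=Rx+t$ for $\theta=(R,t)\in SE(3)$, and let $T_0=T(\cdot;\theta_0)$ be the true motion, with $\theta_0=(R_0,t_0)$. The source distribution is the image of $\mu$ under $T_0^{-1}$.

Fix $\sigma>0$ and put $\phi_c(x)=e^{-|x-c|^2/\sigma^2}$. For a source cloud $\{x_i\}_{i=1}^N$, a target cloud $\{y_j\}_{j=1}^M$ and centers $c_1,\dots,c_\kappa$, GMMR minimizes

$$\mathcal L_{M,N}(\theta)=\sum_{k=1}^\kappa\Big(\frac1N\sum_i\phi_{c_k}(T(x_i;\theta))-\frac1M\sum_j\phi_{c_k}(y_j)\Big)^2$$

over $\mathscr B(\eta)=\{\theta:|t|^2\le\eta\}$. Let $f(c)=\int\phi_c\,d\mu$, and let $g=T(\cdot;\theta)\circ T_0^{-1}$ be the registration error. The population loss is

$$\mathcal L(\theta)=\sum_{k=1}^\kappa\big(f(g^{-1}c_k)-f(c_k)\big)^2. \tag{1}$$

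The two losses agree when $\mu$ is uniform on the target cloud and the source is a rigid copy of it.

A *second-order point* is a critical point with positive semidefinite Hessian. Any other critical point is called a *strict saddle*. A local minimizer is *spurious* if its error $g$ does not preserve $\mu$.

Let $o$ and $r$ be the center and radius of the smallest ball containing $\mathbb K$. Define

$$m=\int(y-o)\,\phi_o(y)\,d\mu(y),\qquad Q=\int(y-o)(y-o)^\top\phi_o(y)\,d\mu(y).$$

Our nondegeneracy condition is

$$m\times Qm\neq0. \tag{A}$$

Thus $m$ must be nonzero and must not be an eigenvector of $Q$.

**Lemma 1.** *(i) Let $\bar y$ and $S$ be the mean and covariance of $\mu$. If $(\bar y-o)\times S(\bar y-o)\ne0$, then (A) holds for all $\sigma$ outside a discrete subset of $(0,\infty)$.*

*(ii) For each $\sigma>0$ and $n\ge6$, (A) holds for the uniform measure on Lebesgue-almost every $n$-point cloud.*

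*Proof.* (i) The vector $m\times Qm$ is an entire function of $\sigma^{-2}$. At $\sigma^{-2}=0$ we have $m=\bar y-o$ and $Q=S+mm^\top$, so this function is not identically zero.

(ii) The smallest enclosing ball of a cloud is that of some four of its points. Fix four points, put the center of their smallest enclosing ball at the origin, and compute $m$ and $Q$ about this origin. By Fubini's theorem, it suffices to show that $m\times Qm$, an analytic function of the other $n-4\ge2$ points, is not identically zero.

Omit the factor $1/n$. Fix all points but one, $y$, so that their contributions $m_0,Q_0$ satisfy $m_0\ne0$. With $w=e^{-|y|^2/\sigma^2}$ we have $m=m_0+wy$ and $Q=Q_0+wyy^\top$. The coefficient of $w^2$ in $m\times Qm$ is
$$y\times Q_0y+|y|^2\,m_0\times y,$$
which is a nonzero polynomial. The powers of $w$ are linearly independent over the polynomials, so the claim follows. ∎

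## 3. Center design for GMM-based registration

We use two groups of centers. A small cluster about $o$ determines the rotation, provided that the source and target have the same enclosing ball. A second group, acting mainly from far away, forces those balls to coincide while exerting almost no torque.

### 3.1. The loss as a function of the centers

For a positive measure $\lambda$ on $\mathbb R^3$, set

$$\mathcal L_\lambda=\int\big(f(g^{-1}c)-f(c)\big)^2\,d\lambda(c).$$

A sum of unit point masses gives (1). In the constructions below we translate and rescale so that $o=0$ and $\sigma=1$. We write

$$g(y)=P(y+u),\qquad (P,u)\in SO(3)\times\mathbb R^3.$$

Then $f(g^{-1}c)=f(P^\top c-u)$, and the true pose is $(I,0)$. We use the product metric, with a bi-invariant metric on $SO(3)$.

The following standard fact lets us perturb a design.

**Lemma 2.** *Let $Z$ be a compact Riemannian manifold, possibly with boundary. Suppose that $L\in C^2(Z)$ has exactly one second-order point $z_0$, which is interior and has positive definite Hessian. Then every $\tilde L$ sufficiently close to $L$ in $C^2$ has exactly one second-order point $\tilde z$. Its Hessian is positive definite, and*
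$$\operatorname{dist}(\tilde z,z_0)\le C|\nabla\tilde L(z_0)|,$$
*where $C$ depends only on $L$.*

*Proof.* Choose a closed coordinate ball about $z_0$ on which $L$ is uniformly convex. Outside its interior, $\max\{|\nabla L|,-\lambda_{\min}(\nabla^2L)\}$ is continuous and positive, so it has a positive lower bound. Both properties persist for $\tilde L$. Moreover, $\tilde L$ is larger on the boundary of the ball than at $z_0$. It therefore has exactly one critical point in the ball, and uniform convexity gives the estimate. ∎

Every $\mathcal L_\lambda$ is nonnegative and vanishes at $(I,0)$. So when we change only $\lambda$, the point $\tilde z$ stays at the true pose.

### 3.2. Near centers

**Lemma 3.** *Under (A), there is a positive measure $\lambda_{\rm near}$ with at most fourteen atoms whose loss $\mathcal L_{\rm near}$ has the following properties.*

1. *Its Hessian at $(I,0)$ is positive definite in all six variables.*
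2. *The identity is the only second-order point of $P\mapsto\mathcal L_{\rm near}(P,0)$.*

*Proof.* Put $a=\nabla f(0)=2m$ and $H=\nabla^2f(0)=4Q-2f(0)I$. Choose axes with $a=|a|e_3$. By (A), the vector $b=(H_{13},H_{23})$ is nonzero.

For $0<s\le1$, let $\mathcal V=\{(\pm s,\pm s,\pm1)\}$. Place eight centers at $\delta\mathcal V$ and consider

$$h_\delta(P)=\delta^{-2}\sum_{v\in\mathcal V}\big(f(\delta P^\top v)-f(\delta v)\big)^2.$$

This extends smoothly to $\delta=0$. It is even in $\delta$ because $\mathcal V=-\mathcal V$. Hence $h_\delta=h_0+\delta^2h_1+O(\delta^4)$, together with all derivatives in $P$. Taylor expansion gives

$$f(\delta P^\top v)-f(\delta v)=\delta\,v\cdot(Pa-a)+\tfrac12\delta^2\,v^\top(PHP^\top-H)v+O(\delta^3).$$

*The leading term.* With $z=e_3\cdot Pe_3$,

$$h_0=8|a|^2\big[s^2(1-z^2)+(1-z)^2\big].$$

The bracket has derivative $-2s^2z-2(1-z)$, which is negative on $[-1,1]$. So the critical set of $h_0$ consists of the two circles $\Gamma_\pm=\{P:Pe_3=\pm e_3\}$. The Hessian normal to $\Gamma_+$ is positive definite, and the Hessian normal to $\Gamma_-$ is negative definite. For small $\delta$, all critical points of $h_\delta$ lie near these circles, and those near $\Gamma_-$ are strict saddles.

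*The next term on $\Gamma_+$.* Let $P$ act on the first two coordinates by the planar rotation $P_\varphi$. Then $Pa=a$, so $h_1$ is the sum of the squares of the quadratic Taylor terms. Write $v=(sw,v_3)$ with $w\in\{\pm1\}^2$, and let $H_\perp$ be the upper $2\times2$ block of $H$. The quadratic term is

$$s\,v_3\,w\cdot(P_\varphi b-b)+\tfrac12s^2\,w^\top(P_\varphi H_\perp P_\varphi^\top-H_\perp)w.$$

Summing over the sign of $v_3$ cancels the mixed products. Thus

$$h_1|_{\Gamma_+}=16s^2|b|^2(1-\cos\varphi)+s^4\chi(\varphi),$$

where $\chi$ is smooth and independent of $s$. Fix $s$ so small that this function has exactly two critical points, a nondegenerate minimum and a nondegenerate maximum.

*Reduction to the circle.* Use tubular coordinates $(\varphi,\nu)$ about $\Gamma_+$, with $\nu\in\mathbb R^2$. By the implicit function theorem, $\partial_\nu h_\delta=0$ has a unique small solution $\nu_\delta(\varphi)$. It is smooth and even in $\delta$ and vanishes at $\delta=0$, so it is $O(\delta^2)$ with all its $\varphi$-derivatives. Since $h_0=O(|\nu|^2)$,

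$$h_\delta(\varphi,\nu_\delta(\varphi))=\delta^2h_1(\varphi,0)+O(\delta^4)\quad\text{in }C^2.$$

For small $\delta$, this reduced function also has exactly two critical points. At each of them its second derivative is the Schur complement of the positive definite block $\partial_\nu^2h_\delta$. Hence $h_\delta$ has one nondegenerate minimum and one strict saddle near $\Gamma_+$. The minimum is $I$, since $h_\delta\ge0=h_\delta(I)$. Fix such a $\delta$.

*The translation directions.* The differentials at the identity of the maps $g\mapsto f(g^{-1}c)$, for $c\in\mathbb R^3$, span the six-dimensional cotangent space. Otherwise $f$ would be invariant under a nontrivial one-parameter group of motions. Gaussian convolution is injective, so this group would preserve $\mu$ and would therefore fix $o$. It would then give a circle of zeros of $h_\delta$ through $I$, which is impossible.

Choose six centers with independent differentials and add them with a small positive weight. This gives property 1, and Lemma 2 on $SO(3)$ preserves property 2. ∎

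### 3.3. Far centers

For $\rho\ge1$, put $\gamma=2\rho-1$ and distribute centers with density

$$w_\rho(c)=(\pi\rho)^{-3/2}\exp\big((2-\rho^{-1})|c|^2\big).$$

This grows slightly more slowly than a squared kernel decays. A Gaussian integral gives

$$\int\phi_c(x)\phi_c(x')\,w_\rho(c)\,dc=K(x,x'):=\exp\big(\gamma(|x|^2+|x'|^2)-\rho|x-x'|^2\big). \tag{2}$$

The loss of the measure $\varepsilon w_\rho\,dc$ is therefore

$$\mathcal L_{\rm far}(P,u)=V(u)-2X(P,u)+V(0),$$

where

$$V(u)=\varepsilon\iint K(y+u,y'+u)\,d\mu\,d\mu,\qquad X(P,u)=\varepsilon\iint K(P(y+u),y')\,d\mu\,d\mu.$$

Only the cross term $X$ depends on the rotation. We will show that it is negligible wherever a critical point can occur.

**Lemma 4.** *There are $\rho\ge1$ and $\varepsilon>0$ such that $(I,0)$ is the only second-order point of $L=\mathcal L_{\rm near}+\mathcal L_{\rm far}$ on $SO(3)\times\mathbb R^3$. Its Hessian is positive definite, and*

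$$u\cdot\nabla_uL\ge|u|^2\qquad\text{whenever }|u|\ge1. \tag{3}$$

*Proof.* Below, $C$ does not depend on $\rho$, $P$ or $u$, and $o(1)$ refers to $\rho\to\infty$, uniformly on the stated region.

*Step 1: constants from the near centers.* Near the identity write $P=\exp\xi$, and let $\mathcal E=\xi\cdot\partial_\xi+u\cdot\partial_u$. By property 1 of Lemma 3, there are $\alpha\in(0,1]$ and $c_0>0$ with

$$\mathcal E\mathcal L_{\rm near}\ge c_0(|\xi|^2+|u|^2)\quad\text{on }\mathcal N=\{|\xi|\le\alpha,\ |u|\le\alpha\}. \tag{4}$$

By property 2 and compactness, after decreasing $c_0$ there is $\beta\in(0,\alpha]$ such that

$$\max\{|\nabla_P\mathcal L_{\rm near}|,\,-\lambda_{\min}(\nabla_P^2\mathcal L_{\rm near})\}\ge c_0 \tag{5}$$

whenever $|u|\le\beta$ and $(P,u)\notin\mathcal N$. Also $|\nabla_u\mathcal L_{\rm near}|\le C_0$ everywhere, because $f$ and $\nabla f$ are bounded. We take

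$$\varepsilon=e^{-\gamma(2r^2+\beta^2)}.$$

*Step 2: the sizes of $V$ and $X$.* Define

$$\Delta(u)=\max_{y\in\mathbb K}|y+u|^2-r^2.$$

The choice of $o$ gives $\Delta\ge0=\Delta(0)$. The function $\Delta(u)-|u|^2$ is a maximum of affine functions, hence convex. So for $0<\tau\le1$,
$$0\le\Delta(\tau u)\le\tau(\Delta(u)-|u|^2)+\tau^2|u|^2.$$
Dividing by $\tau$ and letting $\tau\to0$ yields

$$\Delta(u)\ge|u|^2. \tag{6}$$

Formula (2) gives the upper bounds

$$V(u)\le e^{\gamma(2\Delta-\beta^2)},\qquad X(P,u)\le e^{\gamma(\Delta-\beta^2)}. \tag{7}$$

Choose $u_0\in(0,\beta)$ so that $\Delta(u)\le\beta^2/4$ for $|u|\le u_0$. We claim that, for large $\rho$,

$$V(u)\ge e^{\gamma(3\Delta/2-\beta^2)}\qquad\text{for }|u|\ge u_0. \tag{8}$$

For $\zeta>0$, compactness of the support gives $p(\zeta):=\inf_{y\in\mathbb K}\mu(B(y,\zeta))>0$. Restrict both integrals in $V$ to the $\zeta$-ball about a point of $\mathbb K$ that maximizes $|y+u|$. Since $\rho\le\gamma$,

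$$\log V(u)\ge\gamma(2\Delta-\beta^2)-\gamma\big(4\zeta\sqrt{r^2+\Delta}+4\zeta^2\big)+2\log p(\zeta).$$

Choose $\zeta$ so that $4\zeta\sqrt{r^2+\Delta}+4\zeta^2\le\Delta/4$ for all $\Delta\ge u_0^2$. Then take $\gamma$ so large that $-2\log p(\zeta)\le\gamma u_0^2/4$. By (6), this proves (8).

Finally, the exponents in $V$ and $X$ have first and second derivatives bounded by $C\gamma(1+|u|)$. Hence the derivatives of $V$ and $X$ of order at most two are bounded by

$$C\gamma^2(1+|u|)^2\,V\quad\text{and}\quad C\gamma^2(1+|u|)^2\,X, \tag{9}$$

respectively.

*Step 3: the region $|u|\le u_0$.* Here (7) bounds $V$ and $X$ by $e^{-\gamma\beta^2/2}$. By (9),

$$\|\mathcal L_{\rm far}\|_{C^2}=o(1)\qquad\text{on }\{|u|\le u_0\}. \tag{10}$$

The gradient of $\mathcal L_{\rm far}$ vanishes at $(I,0)$. So on the part of this region inside $\mathcal N$,

$$|\mathcal E\mathcal L_{\rm far}|\le o(1)\,(|\xi|^2+|u|^2). \tag{11}$$

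*Step 4: the region $|u|\ge u_0$.* The exponent in $V$ is convex in $u$, so $\log V$ is convex by Hölder's inequality. Using (7) at $u=0$ and (8),

$$u\cdot\nabla V\ge V\big(\log V(u)-\log V(0)\big)\ge\tfrac32\gamma|u|^2V.$$

On the other hand, (6)–(8) give $X\le e^{-\gamma|u|^2/2}V$. The quantity $\gamma^2(1+|u|)^3e^{-\gamma|u|^2/2}$ tends to zero uniformly for $|u|\ge u_0$. Thus (9) implies, for large $\rho$,

$$u\cdot\nabla_u\mathcal L_{\rm far}\ge\gamma|u|^2V,\qquad |\nabla_P\mathcal L_{\rm far}|+\|\nabla_P^2\mathcal L_{\rm far}\|\le o(1)\,V. \tag{12}$$

In particular, $\mathcal E\mathcal L_{\rm far}\ge0$ on the part of this region inside $\mathcal N$. Also

$$u\cdot\nabla_uL\ge\gamma|u|^2V-C_0|u|. \tag{13}$$

By (6) and (8), $V\ge1$ when $|u|\ge\beta$. So (13) proves (3) once $\gamma\ge C_0+1$.

*Step 5: the critical points.* By (4), (11) and Step 4, $\mathcal EL>0$ on $\mathcal N\setminus\{(I,0)\}$. This set therefore contains no critical point.

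Let $(P,u)$ be a critical point outside $\mathcal N$. If $|u|\ge u_0$, then (13) gives $V\le C_0/(\gamma u_0)<1$ for large $\rho$. It follows that $|u|<\beta$, and by (12) the first two $P$-derivatives of $\mathcal L_{\rm far}$ are $o(1)$. If $|u|\le u_0$, the same two conclusions follow from $u_0<\beta$ and (10).

Since $\nabla_PL=0$, we obtain $|\nabla_P\mathcal L_{\rm near}|=o(1)$. Now (5) forces $\nabla_P^2\mathcal L_{\rm near}$ to have an eigenvalue at most $-c_0$. Hence $\nabla_P^2L$ has a negative eigenvalue, and $(P,u)$ is a strict saddle.

At $(I,0)$, the Hessian of $\mathcal L_{\rm near}$ is positive definite and that of $\mathcal L_{\rm far}$ is positive semidefinite. This completes the proof. ∎

### 3.4. Transformation estimation

We can now state the main result, in the original units.

**Theorem 1 (No spurious local minima).** *Let $\sigma>0$, and let $\mu$ be a compactly supported probability measure satisfying (A).*

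*(i) There is a positive measure $\lambda$, consisting of at most fourteen atoms and a smooth density and depending only on $\mu$ and $\sigma$, such that $\theta_0$ is the only second-order point of $\mathcal L_\lambda$ on $SE(3)$. Moreover, $\mathcal L_\lambda\to\infty$ as $|t|\to\infty$.*

*(ii) For every $\eta$ there is a finite set of distinct centers, depending only on $\mu$, $\sigma$ and $\eta$, with the following property. Whenever*

$$|o|+|o-t_0|+\sigma\le\sqrt\eta, \tag{14}$$

*the true pose $\theta_0$ is the only local minimizer of the unweighted loss (1) on $\mathscr B(\eta)$, boundary points included. Its Hessian is positive definite, and every other critical point in $\mathscr B(\eta)$ is a strict saddle.*

*Proof.* Part (i) is Lemma 4, with $\lambda=\lambda_{\rm near}+\varepsilon w_\rho\,dc$. The growth follows from (3).

For (ii), we may assume $\sqrt\eta\ge\sigma$, since otherwise (14) never holds. Let $Z=\{(P,u):|u|\le2\sqrt\eta/\sigma\}$.

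First restrict $\lambda$ to a large ball. On $Z$, the integrand of $\mathcal L_{\rm far}$ and its first two derivatives in $(P,u)$ are bounded by a constant times $(1+|c|)^2e^{-|c|^2/\rho+C|c|}$. The truncated loss therefore converges to $\mathcal L_\lambda$ in $C^2(Z)$ as the ball grows.

Next, normalize the truncated measure. It is a weak limit of uniform measures on finite sets of distinct points in a fixed ball. The integrand and its first two derivatives in $(P,u)$ are jointly continuous in $(c,P,u)$, so the corresponding losses also converge in $C^2(Z)$.

Thus a positive multiple of an unweighted loss (1) can be made arbitrarily close to $\mathcal L_\lambda$ in $C^2(Z)$. By Lemma 2 and (3), we can choose the centers so that $(I,0)$ is the only second-order point in $Z$, its Hessian is positive definite, and

$$u\cdot\nabla_u\mathcal L>0\qquad\text{on }Z\cap\{|u|\ge1\}. \tag{15}$$

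It remains to treat the constraint. Put $x_o=T_0^{-1}(o)$, so that $|x_o|=|o-t_0|$. The displacement of the enclosing ball is

$$d=t+Rx_o-o=\sigma Pu.$$

By (14), $|d|\le2\sqrt\eta$ on $\mathscr B(\eta)$, so $\mathscr B(\eta)$ lies in $Z$. Also $\theta_0$ is interior to $\mathscr B(\eta)$, and hence it is the only interior local minimizer.

If $|t|=\sqrt\eta$, then (14) gives $|d|\ge\sigma$ and $t\cdot d>0$. For small $\tau>0$, replacing $t$ by $t-\tau d$ is therefore feasible. This move fixes $P$ and replaces $u$ by $(1-\tau)u$, so it decreases the loss by (15). No boundary point is a local minimizer. ∎

The source need not be an exact copy of the target. Let $\mu_{\mathcal Y}$ be the empirical measure of the target cloud, and let $\mu_{\mathcal X}$ be that of the points $T_0(x_i)$. Write $W_1$ for the Wasserstein distance.

**Theorem 2 (Noise and sampling).** *Assume (A) and (14), and use the centers of Theorem 1(ii). There are $\delta_0,C>0$ such that, if*

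$$W_1(\mu_{\mathcal X},\mu)+W_1(\mu_{\mathcal Y},\mu)\le\delta_0,$$

*then $\mathcal L_{M,N}$ has exactly one local minimizer $\hat\theta$ on $\mathscr B(\eta)$. All other critical points in $\mathscr B(\eta)$ are strict saddles, and*

$$\operatorname{dist}(\hat\theta,\theta_0)\le C\,\mathcal L_{M,N}(\theta_0)^{1/2}.$$

*If the clouds are independent i.i.d. samples from the source and target distributions, these conclusions hold with probability tending to one as $M,N\to\infty$, and*
$$\operatorname{dist}(\hat\theta,\theta_0)=O_p(M^{-1/2}+N^{-1/2}).$$

*Proof.* The functions $\phi_{c_k}(P(y+u))$ and their first two derivatives in $(P,u)$ are bounded and Lipschitz in $y\in\mathbb R^3$, uniformly on $Z$. Hence $\|\mathcal L_{M,N}-\mathcal L\|_{C^2(Z)}\le C\delta_0$.

For small $\delta_0$, Lemma 2 gives a unique second-order point $\hat\theta$ in $Z$. It has positive definite Hessian and is interior to $\mathscr B(\eta)$. Inequality (15) persists by compactness, so the boundary argument is unchanged. The loss is a sum of squares of residuals with bounded gradients, so $|\nabla\mathcal L_{M,N}(\theta_0)|\le C\mathcal L_{M,N}(\theta_0)^{1/2}$. Lemma 2 now gives the error bound.

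Under sampling, both Wasserstein distances tend to zero almost surely. At $\theta_0$, each residual is the difference of two independent averages of $[0,1]$-valued variables with the same mean. Thus $\mathbb E\,\mathcal L_{M,N}(\theta_0)\le\kappa(M^{-1}+N^{-1})/4$, and Markov's inequality finishes the proof. ∎

We have not used the consistency theorem of [1]. Its uniqueness step passes from equality of two expectations to almost sure equality of the integrands, which does not follow. For our centers, uniqueness is supplied by Theorem 1.

### 3.5. Practical considerations

The weighted loss of Theorem 1(i) can be evaluated without discretizing the centers. Its near part has at most fourteen terms. By (2), its far part is a squared maximum mean discrepancy with the explicit kernel $K$. The strict saddle property is the main hypothesis under which first-order methods are known to avoid non-minimizing critical points from almost every start [17]. We make no claim about BFGS or about running time.

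The equally weighted version is an existence result. It imitates the rapidly growing density $w_\rho$ by sheer numbers of centers, and we do not bound that number. The landscape may be badly conditioned, and $\delta_0$ may be very small. The centers are built from $\mu$, so the construction applies most directly when the target is a known cloud or map.

## 4. Comparison with centers taken from the cloud

We now show that the placement matters. Part (i) below is the familiar sign ambiguity of principal axes. It covers target points and $k$-means centers whenever they do not lie on a quadric.

**Proposition 1.** *(i) Suppose that $\mu$ has no nontrivial symmetry in $SE(3)$ and that its covariance has distinct eigenvalues. Fix centers on which no nonzero polynomial of degree at most two vanishes. For all sufficiently large $\sigma$, the loss (1) has at least three spurious local minimizers.*

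*(ii) Let $\mu$ be uniform on $n\ge3$ points with distinct pairwise distances and no three collinear. Use these points as centers. For all sufficiently small $\sigma$, the loss (1) has at least $n(n-1)/2$ spurious local minimizers.*

*In both cases these minimizers lie in a compact subset of $SE(3)$ that does not depend on $\sigma$.*

*Proof.* (i) Put the mean at the origin. Let $S$ be the covariance and $m_3=\int|y|^2y\,d\mu$, and write $g(y)=Py+v/\sigma^2$. Expanding the exponential to second order gives, uniformly for bounded $v$,

$$\sigma^4\big(f(g^{-1}c)-f(c)\big)\longrightarrow2c^\top(PSP^\top-S)c+2c\cdot\big(v-(P-I)m_3\big).$$

By the assumption on the centers, the limit of $\sigma^8\mathcal L$ vanishes exactly when $PSP^\top=S$ and $v=(P-I)m_3$. There are four solutions, given by the identity and the half-turns about the principal axes. On small disjoint closed balls about them, uniform convergence forces $\sigma^8\mathcal L$ to attain its minimum in the interior. The three minimizers near the half-turns are spurious.

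(ii) Let $\mathcal Y$ be the cloud. Since its distances are distinct, a motion with $|g\mathcal Y\cap\mathcal Y|\ge2$ either fixes or swaps two of its points. For each pair, the fixing motions form one circle in $SE(3)$ and the swapping motions form another. A motion with three coincidences maps each side of a triangle to itself, so it fixes the three vertices and is the identity. Consequently, each swapping circle has exactly two coincidences and is disjoint from all the other circles.

Choose disjoint compact neighborhoods of the swapping circles that meet no fixing circle. At a point of a swapping circle, $n^2\mathcal L\to n-2$ as $\sigma\to0$. On the boundary of its neighborhood there is at most one coincidence. By compactness, there is $\zeta>0$ such that, for every $g$ on this boundary, at most one center lies within $\zeta$ of $g\mathcal Y$. Hence $n^2\mathcal L\ge n-1-o(1)$ uniformly there. Each neighborhood thus contains an interior local minimizer. It is spurious because only the identity preserves $\mathcal Y$. ∎

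For almost every cloud of $n\ge10$ points, both parts apply with the points as centers. Part (i) fixes the centers and then increases the width, whereas Theorem 1 chooses the centers after the width.

## 5. Conclusions

For a generic target and isotropic kernels of any fixed width, the spurious local minima of GMMR can be removed by the choice of centers. Eight centers near the middle of the enclosing ball determine the rotation, six more make the true pose nondegenerate, and distant centers control the translation. The resulting landscape is stable under small noise and under sampling with large samples.

Three questions remain open. We do not know whether an absolute number of centers suffices for all targets satisfying (A), or whether every asymmetric target admits a design when (A) fails. Nor do we know whether the result extends to arbitrary anisotropic kernels or to partial overlap.
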